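# A Short Proof of the Dynamic Regret Bound for Decentralized Online Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Theorem 1 of the manuscript *Decentralized Online Optimization* [DOO, 2018], for every learning rate and with smaller constants. The theorem concerns convex losses that mix an adversarial part with a smooth stochastic part $h_t$. It assumes bounded gradients, independent unbiased samples, a bounded trajectory, and a doubly stochastic matrix with a spectral gap. Our proof uses one lemma: in mean square, the expected local gradients stay close to the gradient of $h_t$ at the network average. One term of the printed theorem has an unbound time index. We use the sum that the original argument produces, which equals the printed term, in expectation, when $h_t$ does not depend on $t$. An example shows that the printed form can fail otherwise.

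## 1 Notations and assumptions

In round $t\in[T]$, node $i\in[n]$ plays $\mathbf x_{i,t}\in\mathbb R^d$ and is charged according to

$$f_{i,t}(\mathbf x;\xi_{i,t})=\beta g_{i,t}(\mathbf x)+(1-\beta)h_t(\mathbf x;\xi_{i,t}),\qquad \xi_{i,t}\sim D_{i,t}.$$

For reference points satisfying $\sum_{t<T}\|\mathbf x^*_{t+1}-\mathbf x^*_t\|\le D$, the dynamic regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(\mathbf x_{i,t};\xi_{i,t})-f_{i,t}(\mathbf x_t^*;\xi_{i,t})\big).$$

The functions, distributions and reference point of a round may depend on the samples of earlier rounds. We write $\mathbb E_t$ for expectation given those samples, $\bar{\mathbf x}_t=\frac1n\sum_i\mathbf x_{i,t}$ for the network average, and $\mathbf J=\frac1n\mathbf 1\mathbf 1^{\mathrm T}$.

**Assumption 1.** *A convex set $\mathcal X$ contains all iterates and reference points, and the following hold for all $i,t$ and all $\mathbf x,\mathbf y\in\mathcal X$.*

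- *Each of $\|\nabla g_{i,t}(\mathbf x)\|^2$, $\mathbb E_t\|\nabla h_t(\mathbf x;\xi_{i,t})\|^2$ and $\mathbb E_t\|\nabla f_{i,t}(\mathbf x;\xi_{i,t})\|^2$ is at most $G$, and $\mathbb E_t\|\nabla h_t(\mathbf x;\xi_{i,t})-\nabla h_t(\mathbf x)\|^2\le\sigma_{i,t}^2$.*
- *$\|\mathbf x-\mathbf y\|^2\le R$.*
- *$f_{i,t}$ is convex and differentiable, and $\nabla h_t$ is $L$-Lipschitz.*
- *Given the earlier samples, $\xi_{1,t},\dots,\xi_{n,t}$ are independent, and $h_t(\mathbf x;\xi_{i,t})$ and its gradient have means $h_t(\mathbf x)$ and $\nabla h_t(\mathbf x)$.*
- *The confusion matrix $\mathbf W$ is doubly stochastic, and $\rho:=\|\mathbf W-\mathbf J\|_2<1$.*

The first three items are Assumption 1 of [DOO, 2018], required only on $\mathcal X$. As there, the algorithm does not project, so the diameter bound is a hypothesis on the trajectory. The last two items are used without being listed there, in the estimate of $I_2(t)$ and in Lemmas 3 and 4. That analysis takes $\mathbf W$ symmetric, which we do not need.

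## 2 Algorithm

**Algorithm 1** DOG: Decentralized Online Gradient.

1. Start every node at $\mathbf x_{i,1}=\mathbf 0$.
2. For $t=1,\dots,T$, each node $i$ plays $\mathbf x_{i,t}$ and then sets
$$\mathbf x_{i,t+1}=\sum_{j=1}^n\mathbf W_{ij}\mathbf x_{j,t}-\eta\nabla f_{i,t}(\mathbf x_{i,t};\xi_{i,t}).$$

Put

$$H_T=\sum_{t=1}^T\mathbb E\big[h_t(\bar{\mathbf x}_t)-h_t(\bar{\mathbf x}_{t+1})\big],\qquad S_T=\sum_{t=1}^T\sum_{i=1}^n\sigma_{i,t}^2 .$$

**Theorem 1** (Theorem 1 in [DOO, 2018])**.** *Let $0<\beta\le1$ and $\eta>0$, and set*

$$C_1=21\beta+\frac{6\eta}{(1-\rho)^2}\Big(L+\frac{\eta L^2}{\beta}+6\eta L^2+\frac\beta\eta\Big)+3L\eta\Big(\frac1\beta+4\Big),$$

$$C_2=\Big(L+\frac{\eta L^2}{\beta}+6\eta L^2+\frac\beta\eta\Big)\frac{4\eta^2}{(1-\rho)^2}+\frac{\beta(\eta+8nL\eta^2)+2nL\eta^2}{n\beta}.$$

*Under Assumption 1, Algorithm 1 satisfies*

$$\mathcal R_T\le\eta nTG\,C_1+\Big(\frac1\beta+4\Big)nH_T+C_2S_T+\frac n{2\eta}\big(4\sqrt RD+R\big).$$

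The printed statement leaves two symbols unbound, and we resolve both from the original proof.

- Its $C_2$ contains a parameter $\nu$, which that proof sets to $\beta$.
- It has $h_t(\bar{\mathbf x}_1)-h_t(\bar{\mathbf x}_{T+1})$ in place of $H_T$. That proof obtains the summands of $H_T$ and adds them as though they telescoped. If $h_t\equiv h$, they do, and $H_T=\mathbb E[h(\bar{\mathbf x}_1)-h(\bar{\mathbf x}_{T+1})]$. If $h_t$ varies, the printed form can be false for every choice of the index (Example 1).

We obtain Theorem 1 from a sharper bound. It also covers $\beta=0$, where $C_1$ and $C_2$ are undefined.

**Theorem 2.** *Let $0\le\beta\le1$, $\eta>0$ and $c\ge1$, and set*

$$C(c)=4c\beta^2+\frac{2\beta}{1-\rho}+\frac{L\eta+cL^2\eta^2}{(1-\rho)^2}+\frac{cL\eta}2 .$$

*Under Assumption 1, Algorithm 1 satisfies*

$$\mathcal R_T\le\eta nTG\,C(c)+cnH_T+\frac{\eta}{2n}S_T+\frac n{2\eta}\big(2\sqrt RD+R\big).$$

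**Corollary 1.** *Suppose that $h_t\equiv h$, $\sigma_{i,t}\le\sigma$, $D\ge1$ and $T\ge Dn^3/(1+n\beta)^3$. Take $\eta=\sqrt{nD/(T(1+n\beta))}$. Under Assumption 1,*

$$\mathcal R_T\lesssim\sqrt{(1+n\beta)nDT},$$

*with a constant that depends only on $G,L,R,\sigma,\rho$, and not on $\beta\in[0,1]$.*

This is the rate in Corollary 1 of [DOO, 2018], which is stated there without these side conditions.

**Earlier work.** The only earlier proof of Theorem 1 that we know is the original one. Zhao et al. [2019] prove a different bound for the same algorithm, assuming that each whole loss is smooth. Shahrampour and Jadbabaie [2018] bound the dynamic regret of decentralized mirror descent.

Our tools are standard. The expansion of the square and the path-length telescoping are due to Zinkevich [2003]. Lemma 1 is a mean-square analogue of Lemmas 1 and 2 of Yuan et al. [2016], who view the network average as inexact gradient descent. The triangle inequality over nodes and samples jointly is also used in [IDRO, 2027]. Inequality (3) is a form of the descent lemma for inexact gradients, as in Lian et al. [2017], Ajalloeian and Stich [2020], and Lemma 2 of [DOO, 2018].

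The simplification comes from centering the whole expected gradient at $\nabla h_t(\bar{\mathbf x}_t)$. This vector is orthogonal to the disagreement between nodes, so a single error bound controls both the cost of disagreement and the length of the average step. We therefore need no separate estimates for the two parts of the loss, no Young parameter $\nu$, and no proximal optimality argument. We also avoid unrolling the iteration, and with it the spectral and convolution lemmas that the original proof takes from Tang et al. [2018].

## Appendix

For random $n\times d$ matrices $\mathbf A,\mathbf B$ with rows $\mathbf a_i,\mathbf b_i$, define

$$\langle\mathbf A,\mathbf B\rangle_{\mathbb E}=\frac1n\sum_{i=1}^n\mathbb E\langle\mathbf a_i,\mathbf b_i\rangle,$$

and let $\|\cdot\|_{\mathbb E}$ be the associated norm. We identify a vector with the matrix whose rows all equal it. The row average $\bar{\mathbf A}=\mathbf J\mathbf A$ is then the orthogonal projection onto vectors.

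Let $F_{i,t}=\beta g_{i,t}+(1-\beta)h_t$ be the expected loss, which is convex. Let $\mathbf X_t$, $\mathbf G_t$ and $\mathbf M_t$ have rows $\mathbf x_{i,t}$, $\nabla f_{i,t}(\mathbf x_{i,t};\xi_{i,t})$ and $\nabla F_{i,t}(\mathbf x_{i,t})$, respectively. Then $\mathbb E_t\mathbf G_t=\mathbf M_t$ and $\|\mathbf G_t\|_{\mathbb E}^2\le G$. Since $\mathbf J\mathbf W=\mathbf J$,

$$\mathbf X_{t+1}=\mathbf W\mathbf X_t-\eta\mathbf G_t,\qquad\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\eta\bar{\mathbf G}_t .$$

Finally, put

$$\mathbf a_t=\nabla h_t(\bar{\mathbf x}_t),\qquad\delta=\frac{\eta\sqrt G}{1-\rho},\qquad\epsilon=2\beta\sqrt G+L\delta .$$

**Proof to Theorem 2:**

*Proof.* Let $r_t=\frac1n\sum_i\mathbb E[F_{i,t}(\mathbf x_{i,t})-F_{i,t}(\mathbf x_t^*)]$, so that $\mathcal R_T=n\sum_tr_t$. By convexity,

$$\begin{aligned}
r_t&\le\langle\mathbf M_t,\mathbf X_t-\mathbf x_t^*\rangle_{\mathbb E}\\
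&\overset{①}{=}\langle\mathbf M_t-\mathbf a_t,\mathbf X_t-\bar{\mathbf x}_t\rangle_{\mathbb E}+\langle\bar{\mathbf G}_t,\bar{\mathbf x}_t-\mathbf x_t^*\rangle_{\mathbb E}\\
&\overset{②}{\le}\epsilon\delta+\frac{\|\bar{\mathbf x}_t-\mathbf x_t^*\|_{\mathbb E}^2-\|\bar{\mathbf x}_{t+1}-\mathbf x_t^*\|_{\mathbb E}^2}{2\eta}+\frac\eta2\|\bar{\mathbf G}_t\|_{\mathbb E}^2 .
\end{aligned}\tag{1}$$

① uses that $\mathbf X_t-\bar{\mathbf x}_t$ is orthogonal to the vector $\mathbf a_t$, and that $\mathbb E_t\bar{\mathbf G}_t=\bar{\mathbf M}_t$. ② applies Cauchy–Schwarz and Lemma 1 to the first term, and expands $\|\bar{\mathbf x}_t-\mathbf x_t^*-\eta\bar{\mathbf G}_t\|_{\mathbb E}^2$ for the second.

It remains to control the last term of (1). Given the past, the rows of $\mathbf G_t-\mathbf M_t$ are independent and centered, with variances at most $\sigma_{i,t}^2$. Hence

$$\|\bar{\mathbf G}_t\|_{\mathbb E}^2\le\|\bar{\mathbf M}_t\|_{\mathbb E}^2+\frac1{n^2}\sum_{i=1}^n\sigma_{i,t}^2 .\tag{2}$$

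Moreover,

$$\begin{aligned}
\frac\eta2\|\bar{\mathbf M}_t\|_{\mathbb E}^2&\overset{③}{\le}\frac\eta2\|\bar{\mathbf M}_t-\mathbf a_t\|_{\mathbb E}^2+\eta\langle\mathbf a_t,\bar{\mathbf G}_t\rangle_{\mathbb E}\\
&\overset{④}{\le}\frac\eta2\epsilon^2+\mathbb E\big[h_t(\bar{\mathbf x}_t)-h_t(\bar{\mathbf x}_{t+1})\big]+\frac{L\eta^2G}2 .
\end{aligned}\tag{3}$$

③ expands the square, drops $\|\mathbf a_t\|_{\mathbb E}^2$, and uses $\mathbb E_t\bar{\mathbf G}_t=\bar{\mathbf M}_t$. ④ uses Lemma 1, the fact that averaging does not increase the norm, and the smoothness inequality

$$h_t(\bar{\mathbf x}_{t+1})\le h_t(\bar{\mathbf x}_t)-\eta\langle\mathbf a_t,\bar{\mathbf G}_t\rangle+\frac{L\eta^2}2\|\bar{\mathbf G}_t\|^2 .$$

The left side of (3) is nonnegative, so (3) remains true when its right side is multiplied by $c\ge1$.

Now insert (2) and (3) into (1) and sum over $t$. Since $\mathcal X$ has diameter at most $\sqrt R$,

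$$\|\bar{\mathbf x}_{t+1}-\mathbf x_{t+1}^*\|^2-\|\bar{\mathbf x}_{t+1}-\mathbf x_t^*\|^2\le2\sqrt R\,\|\mathbf x_{t+1}^*-\mathbf x_t^*\|.$$

The squared distances in (1) therefore telescope to at most $R+2\sqrt RD$, and

$$\frac{\mathcal R_T}n\le T\Big(\epsilon\delta+\frac{c\eta}2\epsilon^2+\frac{cL\eta^2G}2\Big)+cH_T+\frac{\eta S_T}{2n^2}+\frac{R+2\sqrt RD}{2\eta}.$$

Because $\epsilon\delta=2\beta\sqrt G\,\delta+L\delta^2$ and $\epsilon^2\le8\beta^2G+2L^2\delta^2$, the parenthesis is at most $\eta G\,C(c)$. □

**Proof to Theorem 1:**

*Proof.* Take $c=1/\beta+4$ in Theorem 2. The $H_T$ terms of the two theorems then coincide, so the sign of $H_T$ does not matter. Since $4c\beta^2\le20\beta$, a term-by-term comparison gives

$$C(c)\le21\beta+\frac{6\big(\beta+L\eta+(c+2)L^2\eta^2\big)}{(1-\rho)^2}+3cL\eta=C_1 .$$

Also $\eta/(2n)\le C_2$ and $2\sqrt RD\le4\sqrt RD$. □

**Lemma 1.** *Under Assumption 1, for every $t\in[T]$,*

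$$\|\mathbf X_t-\bar{\mathbf x}_t\|_{\mathbb E}\le\delta,\qquad\|\mathbf M_t-\mathbf a_t\|_{\mathbb E}\le\epsilon .$$

*Proof.* We prove the first bound by induction. Its left side is zero for $t=1$. Since $(\mathbf W-\mathbf J)\mathbf J=\mathbf 0$,

$$\mathbf X_{t+1}-\bar{\mathbf x}_{t+1}=(\mathbf W-\mathbf J)(\mathbf X_t-\bar{\mathbf x}_t)-\eta(\mathbf I-\mathbf J)\mathbf G_t ,$$

and the right side has norm at most $\rho\delta+\eta\sqrt G=\delta$.

For the second bound, row $i$ of $\mathbf M_t-\mathbf a_t$ equals

$$\beta\big(\nabla g_{i,t}(\mathbf x_{i,t})-\nabla h_t(\mathbf x_{i,t})\big)+\big(\nabla h_t(\mathbf x_{i,t})-\nabla h_t(\bar{\mathbf x}_t)\big).$$

Jensen's inequality gives $\|\nabla h_t\|\le\sqrt G$ on $\mathcal X$, so this row has length at most $2\beta\sqrt G+L\|\mathbf x_{i,t}-\bar{\mathbf x}_t\|$. The triangle inequality and the first bound finish the proof. □

This completes the proof of both theorems. The remaining two items are not needed for it.

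**Proof to Corollary 1:**

*Proof.* Let $B=\sqrt{(1+n\beta)nDT}$, so that $B=nD/\eta=\eta T(1+n\beta)$. The condition on $T$ says that $\eta\le\beta+1/n$, and in particular $\eta\le2$. Apply Theorem 2 with $c=1$.

We have $C(1)\lesssim\beta+1/n$ and $S_T\le nT\sigma^2$, so the first and third terms are $\lesssim\eta T(1+n\beta)=B$. We also have $H_T\le\sqrt{GR}$, $D\ge1$ and $\eta\le2$, so the second and fourth terms are $\lesssim nD/\eta=B$. □

**Example 1** ($H_T$ cannot be replaced by an endpoint difference)**.** Take $d=1$, $\mathbf W=\mathbf J$, $\beta=1/100$, $g_{i,t}=0$, $h_t(x;\xi)=(-1)^tx$, $x_t^*=0$, and an even $T\ge4$. Every node alternates between $0$ and $(1-\beta)\eta$. Thus Assumption 1 holds with $G=1$, $R=\eta^2$ and $L=\rho=\sigma_{i,t}=0$, and we may take $D=0$. The regret is

$$\mathcal R_T=\tfrac12(1-\beta)^2\eta nT>0.49\,\eta nT .$$

On the other hand, $\bar x_1=\bar x_{T+1}=0$, so $h_s(\bar x_1)-h_{s'}(\bar x_{T+1})=0$ for all $s,s'$. Since $C_1=27\beta$, the printed bound would be $0.27\,\eta nT+\eta n/2$, which is smaller than $\mathcal R_T$.

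## References

A. Ajalloeian and S. U. Stich. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051, 2020.

[DOO] Decentralized Online Optimization. Unsigned manuscript, December 23, 2018.

[IDRO] On the Finite-Time Analysis of Intrinsic Decentralized Riemannian Optimization. arXiv:2612.47449, 2027.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can Decentralized Algorithms Outperform Centralized Algorithms? A Case Study for Decentralized Parallel Stochastic Gradient Descent. *NIPS*, 2017.

S. Shahrampour and A. Jadbabaie. Distributed Online Optimization in Dynamic Environments Using Mirror Descent. *IEEE Transactions on Automatic Control*, 2018. arXiv:1609.02845.

H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu. Communication Compression for Decentralized Training. *NeurIPS*, 2018.

K. Yuan, Q. Ling, and W. Yin. On the Convergence of Decentralized Gradient Descent. *SIAM Journal on Optimization*, 2016. arXiv:1310.7063.

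Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized Online Learning: Take Benefits from Others' Data without Sharing Your Own to Track Global Trend. arXiv:1901.10593, 2019.

M. Zinkevich. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. *ICML*, 2003.
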